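# OPTIMIZATION OF THE DOMAIN FOR CONTACT PRESSURE FUNCTIONALS IN THE SCALAR SIGNORINI PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contact boundary in the Signorini problem for the Laplace operator is varied over graphs with a prescribed Lipschitz bound. We compute, in every dimension, the lower semicontinuous envelope of boundary integrals of the contact pressure with continuous integrands of at most quadratic growth. In the plane the envelope is given by a largest subharmonic minorant. We deduce that designs minimizing the peak pressure, or the mean square deviation from a given positive continuous pressure, exist in every dimension. In the plane, $L^p$ tracking of a positive constant pressure is lower semicontinuous for all loads exactly when $p\ge4/3$. In dimensions $n\ge3$ the $L^p$ norm of the pressure is lower semicontinuous for all loads exactly when $p=1$ or $p\ge p_*$, for a critical exponent $1<p_*<2$.

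## 1. Introduction

This paper deals with the design of the contact boundary $\Gamma(v)$ of a domain $\Omega(v)\subset\mathbb R^n$. The state solves the Poisson equation with unilateral conditions on $\Gamma(v)$, and the design $v$ ranges over a set $U_{ad}$ of functions with Lipschitz constant at most $L$. The cost is an integral over $\Gamma(v)$ of a function $j$ of the contact pressure $\lambda$, or the maximum of $\lambda$.

A minimizing sequence for such a cost may develop wrinkles. Wrinkles spread the contact force over a larger area, but they also distribute it unevenly. Convexity of $j$ does not decide which effect prevails.

We prove the following results.

1. For every continuous integrand of at most quadratic growth, the relaxed cost is an integral whose density is given by a periodic cell problem (Theorem 3.2).
2. For $n=2$ the cell problem is solved by a subharmonic envelope. In particular, for $j$ continuous and of at most quadratic growth, $\int_\Gamma j(\lambda)\,dS$ is lower semicontinuous for every load if and only if $j(\lambda)/\lambda$ is a convex function of $\log\lambda$ (Theorem 4.1).
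3. For $1\le p\le\infty$ the norm $\|\lambda\|_{L^p(\Gamma)}$ is lower semicontinuous for every load if and only if $p=1$ or $p\ge p_*$. Here $p_*=1$ for $n=2$. For $n\ge3$ there is an absolute constant $c>0$ such that
$$1+c\min\{1,L\}\le p_*\le 1+\min\Big\{2L,\frac{n-2}{n-1}\Big\}.$$
Tracking of a positive continuous pressure in $L^p$ is lower semicontinuous for $p\ge4/(4-p_*)$. In the plane this bound equals $4/3$ and is sharp (Theorems 4.2 and 4.3).

Lower semicontinuity yields an optimal design. In the cases where we show that it fails, we obtain nonexistence after a suitable continuous term is added to the cost.

Uniformly Lipschitz designs go back to Begis, Glowinski [2] and Chenais [4], and were used for unilateral problems by Hlaváček, Nečas [9]. Our starting point is the paper of Neittaanmäki, Sokolowski, Zolesio [12]. There the pressure is tested against functions from a compact set, which makes the cost continuous. See [8] for related weak measures of the contact stress.

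The closest results known to us for nonlinear integrands of the boundary gradient are those of Dalphin [6] and Privat, Robin, Sigalotti [14]. They treat the Dirichlet problem under a uniform ball condition, which excludes wrinkles. We know of no earlier criterion or relaxation formula in the Lipschitz class, even for nonpositive loads, when our state is the Dirichlet solution.

We use the blow-up method of Fonseca, Müller [7], potential theory in Lipschitz domains [5, 10, 16], and the disc formula of Poletsky [13] and Bu, Schachermayer [3]. The exponent $(n-2)/(n-1)$ is that of Stein, Weiss [15]; related level set identities appear in [1]. The effect behind the inequality $p_*>1$ was discovered by Wolff [17] in his study of harmonic measure; see also [11]. We give a short periodic version of his computation.

## 2. Notation

Let $n\ge2$, $d=n-1$, $Q=(0,1)^d$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Fix $L>0$ and $0<\alpha<C_2<\beta$. The set
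$$U_{ad}=\Big\{v\in W^{1,\infty}(Q)\ \Big|\ \alpha\le v\le\beta,\ |\nabla v|\le L,\ \int_Qv=C_2\Big\}$$
is compact for uniform convergence, which is the meaning of $v_k\to v$. We put
$$\Omega(v)=\{(x_1,s)\mid s\in Q,\ 0<x_1<v(s)\},\qquad x(s)=(v(s),s),$$
$\Gamma(v)=x(Q)$ and $\Gamma_1(v)=\partial\Omega(v)\setminus\Gamma(v)$. The outer normal is $\nu$. Functions on a graph are identified with functions of $s$, so that $dS=\langle\nabla v\rangle ds$.

A *box* is the region above a cube between a horizontal plane and a Lipschitz graph lying strictly above that plane. The graph is its *top*. Thus $\Omega(v)$ is a box. We need two classical facts about a box $D$. Here $\mathcal N$ is the nontangential maximal operator.

**(A)** (Dahlberg [5].) There is $t_0<2$ such that, for $t_0\le t\le2$, the harmonic extension $h$ of $\varphi\in C(\partial D)$ satisfies $\|\mathcal Nh\|_{L^t}\le C\|\varphi\|_{L^t}$. The constants depend only on the Lipschitz character of $D$.

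**(B)** (Jerison, Kenig [10], Verchota [16].) Let $h\in H^1(D)$ be harmonic with $\partial_\nu h\in L^2(\partial D)$. Then $\mathcal N(\nabla h)\in L^2(\partial D)$, the trace of $h$ lies in $H^1(\partial D)$, and $\nabla h$ has nontangential limits a.e. Their normal part is $\partial_\nu h$, and their tangential part is the gradient of the trace.

**Lemma 2.1** (i) *If $W\in H_0^1(D)$ and $\Delta W\in L^2(D)$, then $\|\partial_\nu W\|_{L^r(\partial D)}\le C\|\Delta W\|_{L^2(D)}$. Here $r>2$ and $C$ depend only on the size and Lipschitz character of $D$.*

(ii) *Let $z\in H^1(D)$, $\Delta z\in L^2(D)$ and $\partial_\nu z\in L^2(\partial D)$. Then $\nabla z$ has vertical limits a.e. on the top, with components as in* (B). *The supremum of $|\nabla z|$ over short vertical segments ending on the top is locally square integrable.*

*Proof.* (i) For Lipschitz $\varphi$ with harmonic extension $h$ we have $\langle\partial_\nu W,\varphi\rangle=\int_Dh\,\Delta W$. Let $\delta$ be the distance to $\partial D$. Then $|h|\le C\delta^{-d/t}\|\mathcal Nh\|_{L^t}$, and $\int_D|h|^t\delta^{-\gamma}\le C\|\mathcal Nh\|_{L^t}^t$ for $\gamma<1$. Choose $t\in[t_0,2)$ with $\gamma=(2-t)d/t<1$. We obtain $\|h\|_{L^2(D)}\le C\|\varphi\|_{L^t}$, and (i) follows by duality.

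(ii) Subtract the Newtonian potential of $\Delta z$ and apply (B). The potential belongs to $H^2_{loc}(\mathbb R^n)$, so for it the assertion follows by integration along vertical lines. $\square$

Each family of boxes used below has uniformly bounded size and Lipschitz character. We fix one $r>2$ which serves in Lemmas 2.2 and 2.5.

### 2.1. Variational inequality

Let $f\in L^2(\mathbb R^n)$ and
$$V(v)=\{\varphi\in H^1(\Omega(v))\mid\varphi=0\text{ on }\Gamma_1(v)\},\qquad K(v)=\{\varphi\in V(v)\mid\varphi\ge0\text{ on }\Gamma(v)\}.$$
The state $y=y(v)\in K(v)$ is the unique solution of
$$\int_{\Omega(v)}\nabla y\cdot\nabla(\varphi-y)\ge\int_{\Omega(v)}f(\varphi-y)\qquad\forall\varphi\in K(v).\tag{2.1}$$
We extend $y$ by zero. The next lemma is an estimate of Lewy–Stampacchia type.

**Lemma 2.2** *There is a unique function $\lambda=\lambda(v)\ge0$ in $L^r(Q)$, the contact pressure, such that $\lambda y=0$ on $\Gamma(v)$ and*
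$$\int_{\Omega(v)}(\nabla y\cdot\nabla\varphi-f\varphi)=\int_{\Gamma(v)}\lambda\varphi\,dS\qquad\forall\varphi\in V(v).\tag{2.2}$$
*Moreover, $\|\lambda(v)\|_{L^r(Q)}\le C\|f\|_{L^2}$ uniformly on $U_{ad}$.*

*Proof.* Let $W\in H_0^1(\Omega(v))$ solve $\Delta W=|f|$, and put $b=\partial_\nu W\ge0$. Let $z$ minimize
$$\int_{\Omega(v)}\big(\tfrac12|\nabla z|^2-fz\big)+\int_{\Gamma(v)}bz^-dS$$
over $V(v)$. Then $z$ satisfies (2.2) with $0\le\lambda\le b$, where $\lambda=b$ on $\{z<0\}$ and $\lambda=0$ on $\{z>0\}$. Testing the equations for $W$ and $z$ with $\varphi=(W-z)^+$ gives
$$\int|\nabla\varphi|^2=-\int(|f|+f)\varphi+\int_{\Gamma(v)}(b-\lambda)z^-dS\le0.$$
Hence $z\ge0$ on $\Gamma(v)$, and so $z=y$. The bound follows from Lemma 2.1(i), and uniqueness from (2.2). $\square$

For a sequence $v_k$ we write $y_k$, $\lambda_k$ and $x_k(s)$.

**Lemma 2.3** *If $v_k\to v$ in $U_{ad}$, then $y_k\to y$ in $L^2(\mathbb R^n)$ and $\lambda_k\langle\nabla v_k\rangle\rightharpoonup\lambda\langle\nabla v\rangle$ in $L^r(Q)$.*

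*Proof.* Extend $y_k$ evenly across $\Gamma(v_k)$ in the $x_1$ direction, and then by zero. The extensions $z_k$ are bounded in $H_0^1((0,2\beta)\times Q)$. Along a subsequence, $z_k\rightharpoonup z$ and $\lambda_k\langle\nabla v_k\rangle\rightharpoonup\mu\ge0$. The trace operator on $\Gamma(v)$ is compact, and
$$|z_k(x_k(s))-z_k(x(s))|^2\le\|v_k-v\|_\infty\int|\partial_1z_k|^2dx_1.$$
Thus $z_k\circ x_k\to z\circ x$ in $L^2(Q)$. It follows that $z\ge0$ and $\mu z=0$ on $\Gamma(v)$. Passing to the limit in (2.2) with $\varphi\in C_c^\infty((0,2\beta)\times Q)$, we find that $z$ solves (2.1) and that $\mu=\lambda\langle\nabla v\rangle$. $\square$

For $X=(X_1,X')\in\mathbb R\times\mathbb R^d$ put $\ell_\xi(X)=(\xi\cdot X'-X_1)/\langle\xi\rangle$.

**Lemma 2.4** *For a.e. $s_0$ with $\lambda(s_0)>0$, the functions $y_\rho(X)=\rho^{-1}y(x(s_0)+\rho X)$ converge in $L^2_{loc}(\mathbb R^n)$ to $-\lambda(s_0)\ell_\xi^+$ as $\rho\to0$, where $\xi=\nabla v(s_0)$.*

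*Proof.* Apply Lemma 2.1(ii) to $\chi y$, with cut-off functions $\chi$ vanishing near $\Gamma_1(v)$. The gradient has a vertical limit $b\in L^2_{loc}(Q)$. The functions
$$M_i(s)=\sup_{0<t<1/i}|\nabla y(v(s)-t,s)-b(s)|$$
lie in $L^2_{loc}(Q)$ for large $i$ and decrease to zero a.e. On $\{\lambda>0\}$ the trace of $y$ vanishes, so $b=\lambda\nu$ a.e. there.

Choose $s_0$ where these pointwise statements hold and $v$ is differentiable. We also require that $s_0$ is a density point of $\{\lambda>0\}$ and an $L^2$-Lebesgue point of $b$ and of all $M_i$. Then $\nabla(y_\rho+\lambda(s_0)\ell_\xi)\to0$ in $L^2$ on boxes of any fixed size below the rescaled graph.

By the Poincaré and trace inequalities there are constants $c_\rho$ such that $y_\rho+\lambda(s_0)\ell_\xi-c_\rho\to0$ in $L^2$, both in the box and on its top. On the top, $\ell_\xi\to0$ uniformly, and $y_\rho=0$ outside a set of vanishing measure. Hence $c_\rho\to0$. $\square$

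### 2.2. Cost functional

Let $P=[\alpha,\beta]\times\overline Q$. We denote by $\mathcal G$ the set of continuous functions $g(x,\xi,\lambda)$ on $P\times\{|\xi|\le L\}\times[0,\infty)$ with $|g|\le C(1+\lambda^2)$. For $g\in\mathcal G$ let
$$F_g(v)=\int_Qg\big(x(s),\nabla v(s),\lambda(v)(s)\big)\,ds.\tag{2.3}$$
The choice $g=j(x,\lambda)\langle\xi\rangle$ gives $\int_{\Gamma(v)}j(x,\lambda)\,dS$.

### 2.3. Cell problem

A *profile* of mean slope $\xi$ is a Lipschitz function $w=\xi\cdot X'+\psi(X')$ on $\mathbb R^d$ with $\psi$ bounded. Let $D(w)=\{X_1<w(X')\}$. By Perron's method and the maximum principle there is a unique harmonic function $u_w$ in $D(w)$ which vanishes continuously on the boundary and for which $u_w-\ell_\xi$ is bounded. It is positive, and
$$|u_w-\ell_\xi|\le\|\psi\|_\infty.\tag{2.4}$$
By Caccioppoli's inequality and Lemma 2.1(i), applied to $\chi u_w$, the function $\kappa_w=-\partial_\nu u_w\ge0$ is locally square integrable on $\mathbb R^d$.

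A profile is a *cell* if $\psi$ is $\mathbb Z^d$-periodic. A cell is *admissible* if $|\nabla w|\le L$. For a cell, $u_w$ is invariant under the translations $(\xi\cdot k,k)$, $k\in\mathbb Z^d$. Fourier expansion shows that $u_w-\ell_\xi$ tends exponentially to a constant as $\ell_\xi\to\infty$, and that its derivatives decay exponentially.

**Lemma 2.5** *Cells with Lipschitz constant at most $L+1$ satisfy*
$$\int_Q\kappa_w\langle\nabla w\rangle=\langle\xi\rangle,\qquad\int_Q\kappa_w^2=1,\qquad\int_Q\kappa_w^r\le C.\tag{2.5}$$
*If $w_k,w$ are such cells and $\nabla w_k\to\nabla w$ in $L^1(Q)$, then $\kappa_{w_k}\to\kappa_w$ in $L^2(Q)$.*

*Proof.* We may assume $\psi(0)=0$. The third assertion of (2.5) then follows from (2.4), Caccioppoli's inequality and Lemma 2.1(i).

For $u=u_w$ the fields $\nabla u$ and $|\nabla u|^2e_1-2\partial_1u\,\nabla u$ are periodic and divergence free. Equate their fluxes per period through the graph of $w-t$ and through a distant plane $\{\ell_\xi=R\}$. Let $R\to\infty$, and let $t\downarrow0$ using Lemma 2.1(ii). Since $\nabla u=-\kappa_w\nu$ on the boundary, the first two identities follow. The second is Rellich's identity.

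The zero extensions of $u_{w_k}$ are bounded in $H^1_{loc}$. By (2.4) and uniqueness they converge weakly to $u_w$. Their Laplacians are the measures $\kappa_{w_k}dS$, so $\kappa_{w_k}\langle\nabla w_k\rangle\rightharpoonup\kappa_w\langle\nabla w\rangle$. Hence $\kappa_{w_k}\rightharpoonup\kappa_w$ in $L^2(Q)$. All these functions have norm one, so the convergence is strong. $\square$

In particular, $d\omega_w=\langle\xi\rangle^{-1}\kappa_w\langle\nabla w\rangle\,dX'$ is a probability measure on $Q$. We define
$$g_w(x,\lambda)=\int_Qg(x,\nabla w,\lambda\kappa_w)\,dX',\qquad\hat g(x,\xi,\lambda)=\inf_wg_w(x,\lambda),\tag{2.6}$$
where the infimum is over admissible cells of mean slope $\xi$.

**Lemma 2.6** *Let $g\in\mathcal G$.*

(i) *We have $-C(1+\lambda^2)\le\hat g\le g$, and $\hat g=g$ for $|\xi|=L$.*

(ii) *The functions $g_w$ are equicontinuous on bounded sets. Hence $\hat g$ is continuous in $(x,\lambda)$.*

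(iii) *Smooth cells suffice in* (2.6), *and $\hat g$ is upper semicontinuous.*

*Proof.* The affine cell has $\kappa_w=1$. If $|\xi|=L$, every admissible cell is affine, by strict convexity of the ball. The lower bound and (ii) follow from (2.5).

By Lemma 2.5, $g_w$ is continuous with respect to $L^1$ convergence of $\nabla w$. Mollification therefore gives the first part of (iii). If $|\xi|<L$ and $\xi_k\to\xi$, the cells $\xi_k\cdot X'+(1-t_k)\psi$, with $t_k=|\xi_k-\xi|/(L-|\xi|)$, are admissible for large $k$ whenever $\xi\cdot X'+\psi$ is. This proves upper semicontinuity for $|\xi|<L$. For $|\xi|=L$ it follows from (i). $\square$

## 3. Shape optimization problems

Let $\Psi$ be a continuous functional on $U_{ad}$, for instance $\Psi=0$. Define $\hat F_g$ by (2.3) with $\hat g$ in place of $g$. We consider two problems:

$(P)$ Minimize $F_g+\Psi$ over $U_{ad}$.

$(\hat P)$ Minimize $\hat F_g+\Psi$ over $U_{ad}$.

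### 3.1. Localization of the pressure

The next lemma shows that wrinkles act on the pressure through the factor $\kappa_w$. No assumption on the contact set is needed.

**Lemma 3.1** *Let $v_k\to v$ in $U_{ad}$ and $\rho_m\downarrow0$. For a.e. $s_0\in Q$ there are integers $K_m$ with the following property. Let $\xi=\nabla v(s_0)$, $\lambda_0=\lambda(s_0)$, $k_m\ge K_m$, and*
$$\tilde v_m(X')=\frac{v_{k_m}(s_0+\rho_mX')-v(s_0)}{\rho_m},\qquad\tilde\lambda_m(X')=\lambda_{k_m}(s_0+\rho_mX').$$
*Then $\tilde v_m\to\xi\cdot X'$ uniformly on $Q$. Suppose that $w_m$ are profiles with Lipschitz constant at most $L+1$, that $\|w_m-\xi\cdot X'\|_\infty\to0$, and that $w_m=\tilde v_m$ on an open cube $Y\subset Q$ for large $m$. Then*
$$\tilde\lambda_m-\lambda_0\kappa_{w_m}\to0\quad\text{in }L^1_{loc}(Y).$$

*Proof.* Let $s_0$ be a point of differentiability of $v$, and a Lebesgue point of $\lambda$ and of $s\mapsto\int f^2dx_1$. If $\lambda_0>0$, assume also the conclusion of Lemma 2.4. By Lemma 2.3 we can choose $K_m$ such that for $k\ge K_m$
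$$\|v_k-v\|_\infty\le\rho_m^2,\qquad\|y_k-y\|_{L^2}\le\rho_m^{2+n/2},\qquad\Big|\int_{s_0+\rho_mQ}\big(\lambda_k\langle\nabla v_k\rangle-\lambda\langle\nabla v\rangle\big)\Big|\le\rho_m^n.$$
The convergence of $\tilde v_m$ follows. If $\lambda_0=0$, then $\int_Q\tilde\lambda_m\to0$ and the proof is complete.

Let $\lambda_0>0$. Put $M=L\sqrt d+2$ and $B_m=\{X'\in Y,\ -M<X_1<w_m(X')\}$. Define
$$e_m(X)=\rho_m^{-1}y_{k_m}(x(s_0)+\rho_mX)+\lambda_0u_{w_m}(X),\qquad\eta_m=\tilde\lambda_m-\lambda_0\kappa_{w_m}.$$
By Lemma 2.4 and (2.4), $\|e_m\|_{L^2(B_m)}\to0$. We have $-\Delta e_m=f_m:=\rho_mf(x(s_0)+\rho_m\,\cdot)$, and $\|f_m\|^2_{L^2(B_m)}=O(\rho_m)$ by the choice of $s_0$. On the top of $B_m$,
$$\partial_\nu e_m=\eta_m,\qquad e_m\ge0,\qquad\eta_m\le0\ \text{ where }e_m>0.\tag{3.1}$$

Let $0\le\chi\in C_c^\infty((-M,\infty)\times Y)$. Testing with $\chi^2e_m$ and using (3.1), we obtain $\|\chi\nabla e_m\|_{L^2(B_m)}\to0$. This holds for every such $\chi$. Hence $\|\Delta(\chi e_m)\|_{L^2(B_m)}\to0$ and
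$$\int_{\rm top}\chi\eta_m\,dS=\int_{B_m}(\nabla e_m\cdot\nabla\chi-f_m\chi)\to0.\tag{3.2}$$

It remains to estimate $\eta_m^+$. Let $W_m\in H_0^1(B_m)$ solve $\Delta W_m=|\Delta(\chi e_m)|$. By Lemma 2.1(i), $\|\partial_\nu W_m\|_{L^2}\to0$. The function $\zeta=\chi e_m-W_m$ is superharmonic and has nonnegative trace, so $\zeta\ge0$. For Lipschitz $\varphi\ge0$, Green's formula gives
$$\int_{\partial B_m}\partial_\nu\zeta\;\varphi\,(1-\zeta/\varepsilon)^+dS\le\int_{\{\zeta<\varepsilon\}}|\nabla\zeta||\nabla\varphi|.$$
The right-hand side tends to zero with $\varepsilon$. Thus $\partial_\nu\zeta\le0$ a.e. on $\partial B_m\cap\{\zeta=0\}$.

Consequently $\chi\eta_m\le\partial_\nu W_m$ on the part of the top where $e_m=0$. Together with (3.1), this gives $\chi\eta_m^+\to0$ in $L^2$. By (3.2), $\chi\eta_m\to0$ in $L^1$. $\square$

### 3.2. Relaxation

**Theorem 3.2** *Let $n\ge2$, $f\in L^2(\mathbb R^n)$ and $g\in\mathcal G$. Then $\hat F_g$ is the lower semicontinuous envelope of $F_g$ on $U_{ad}$:*
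$$\hat F_g(v)=\inf\Big\{\liminf_kF_g(v_k)\ \Big|\ v_k\in U_{ad},\ v_k\to v\Big\}.\tag{3.3}$$
*Moreover, if $v_k\to v$ and $\nabla v_k\to\nabla v$ in $L^1(Q)$, then $\lambda_k\to\lambda$ in $L^2(Q)$ and $F_g(v_k)\to F_g(v)$.*

*Proof.* For a cube $Y$ and $\delta>0$, let $T_{Y,\delta}\psi$ denote the function $\psi$ truncated above and below by $\pm\delta\operatorname{dist}(\cdot,\partial Y)$.

*Step 1: lower bound.* Let $v_k\to v$. Pass to a subsequence which realizes the lower limit. By Lemma 2.2 we may assume that $g(x_k,\nabla v_k,\lambda_k)\rightharpoonup\gamma$ in $L^{r/2}(Q)$, and that $\lambda_k^r\,ds$ converges weakly to a finite measure $\mu$. It suffices to show that $\gamma\ge\hat g(x,\nabla v,\lambda)$ a.e.

Take $s_0$ as in Lemma 3.1. Assume that it is a Lebesgue point of $\gamma$ and that $\mu$ has finite upper density there. Write $x_0=x(s_0)$. If the $k_m$ are large enough, then $\tilde\lambda_m$ is bounded in $L^r(Q)$ and
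$$\gamma(s_0)=\lim_m\int_Qg(x_0,\nabla\tilde v_m,\tilde\lambda_m)\,dX'.\tag{3.4}$$

Put $\delta=L-|\xi|$ if $|\xi|<L$, and $\delta=1$ otherwise. Let $w_m$ be the cell which on $Q$ equals
$$\xi\cdot X'+T_{Q,\delta}(\tilde v_m-\xi\cdot X').$$
On each cube $Y\Subset Q$ it coincides with $\tilde v_m$ for large $m$. By Lemma 3.1, $\tilde\lambda_m-\lambda_0\kappa_{w_m}$ and $\nabla\tilde v_m-\nabla w_m$ tend to zero in measure on $Q$.

If $|\xi|<L$, the cells $w_m$ are admissible. By (3.4) and the $L^r$ bounds,
$$\gamma(s_0)=\lim_mg_{w_m}(x_0,\lambda_0)\ge\hat g(x_0,\xi,\lambda_0).$$
If $|\xi|=L$, then $\nabla\tilde v_m\to\xi$ strongly, because $\nabla\tilde v_m\rightharpoonup\xi$ and $|\nabla\tilde v_m|\le|\xi|$. Lemma 2.5 gives $\kappa_{w_m}\to1$, and so $\gamma(s_0)=g(x_0,\xi,\lambda_0)$.

*Step 2: strong continuity.* By (2.5), both integrands $g=\pm\lambda^2$ satisfy $\hat g=g$. Step 1 therefore shows that
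$$\int_Q\lambda_k^2\,ds\to\int_Q\lambda^2\,ds\qquad\text{whenever }v_k\to v.$$
If also $\nabla v_k\to\nabla v$ in $L^1$, then $\lambda_k\rightharpoonup\lambda$ by Lemma 2.3, and hence $\lambda_k\to\lambda$ in $L^2$. This proves the last assertion. By Lemma 2.6 and Fatou's lemma we then also have
$$\limsup_k\hat F_g(v_k)\le\hat F_g(v).\tag{3.5}$$

*Step 3: upper bound for piecewise affine designs.* Let $v\in U_{ad}$ be piecewise affine, with $\alpha<v<\beta$ on $\overline Q$ and $\delta:=L-\|\nabla v\|_\infty>0$. Let $\varepsilon>0$.

Consider the cubes $Q_i$ of a fine dyadic grid on which $v$ is affine, with slopes $\xi_i$. Let $Q_0$ be the rest of $Q$. Choose admissible cells $w_i=\xi_i\cdot X'+\psi_i$ which attain (2.6) up to $\varepsilon/2$ at the mean values of $x$ and $\lambda$ on $Q_i$. These mean values converge in $L^2$ as the grid is refined. By Lemma 2.6 and the growth condition, a sufficiently fine grid gives
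$$\sum_{i\ge1}\int_{Q_i}g_{w_i}(x,\lambda)\,ds+\int_{Q_0}g(x,\nabla v,\lambda)\,ds\le\hat F_g(v)+\varepsilon.\tag{3.6}$$
Define
$$v_k=v+c_k+T_{Q_i,\delta}\big(k^{-1}\psi_i(k\,\cdot)\big)\ \text{ on }Q_i,\qquad v_k=v+c_k\ \text{ on }Q_0,$$
where the constant $c_k=O(1/k)$ restores the volume. Then $v_k\in U_{ad}$ for large $k$, and $v_k\to v$. Put $\kappa^k(s)=\kappa_{w_i}(ks)$ on $Q_i$ and $\kappa^k=1$ on $Q_0$. We claim that
$$\lambda_k-\lambda\kappa^k\to0\quad\text{in }L^1(Q).\tag{3.7}$$

Let $\eta$ be the weak $L^{r/2}$ limit of a subsequence of $|\lambda_k-\lambda\kappa^k|$. Take $s_0$ in the interior of $Q_i$ as in Lemma 3.1. Assume that it is a Lebesgue point of $\eta$ and an $L^2$-Lebesgue point of $\lambda$. Choose $k_m\ge\max\{K_m,\rho_m^{-2}\}$ in the subsequence so large that the means of $|\lambda_{k_m}-\lambda\kappa^{k_m}|$ over $s_0+\rho_m(\frac14,\frac34)^d$ tend to $\eta(s_0)$.

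For large $m$, the function $\tilde v_m$ coincides on $Q$ with the profile
$$\xi_i\cdot X'+\rho_m^{-1}\big(c_{k_m}+k_m^{-1}\psi_i(k_ms_0+k_m\rho_mX')\big).$$
The factor $\kappa$ of this profile is $\kappa_{w_i}(k_ms_0+k_m\rho_mX')$, which is bounded in $L^2(Q)$. Lemma 3.1 and the Cauchy–Schwarz inequality give $\eta(s_0)=0$. The same argument with an affine profile applies at a.e. point of $Q_0$. This proves (3.7).

On $Q_i\cap\{\lambda\le R\}$, (3.7) and equi-integrability allow us to replace $g(x_k,\nabla v_k,\lambda_k)$ by $g(x(s),\nabla w_i(ks),\lambda(s)\kappa_{w_i}(ks))$. The latter converges weakly to $g_{w_i}(x,\lambda)$. This follows from periodic averaging, after approximating $x$ and $\lambda$ uniformly by simple functions. The set $Q_0$ is treated in the same way. By Lemma 2.2, the contribution of $\{\lambda>R\}$ to $F_g(v_k)$ is small for large $R$, uniformly in $k$. Hence $F_g(v_k)$ tends to the left-hand side of (3.6).

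*Step 4: general designs.* Given $v\in U_{ad}$, replace it by $(1-t)v+tC_2$ with small $t>0$. Extend this function to $\mathbb R^d$ with the same bounds and Lipschitz constant, and mollify it. Then interpolate on a fine regular triangulation and correct the volume by a constant. We obtain designs as in Step 3 which converge to $v$ uniformly and in $W^{1,1}$. The right-hand side of (3.3) is lower semicontinuous in $v$. By Step 3 and (3.5), it is at most $\hat F_g(v)$. $\square$

### 3.3. Existence of an optimal solution

**Theorem 3.3** *Let $g\in\mathcal G$. Problem $(\hat P)$ has a solution, and its minimum equals the infimum of $(P)$. If $\hat g=g$, then $(P)$ has a solution. If $g$ does not depend on $x$, the following are equivalent:*

(a) $\hat g=g$;

(b) *$F_g$ is lower semicontinuous for every load $f$;*

(c) *$(P)$ has a solution for every load $f$ and every continuous $\Psi$.*

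*Proof.* Everything except the implication (c)$\Rightarrow$(a) follows from Theorem 3.2 and compactness.

Suppose that (a) fails. The set $\{\hat g<g\}$ is relatively open, so it contains a point $(\xi,\lambda_0)$ with $|\xi|<L$ and $\lambda_0>0$. Let $s_0$ be the centre of $Q$. Let $v_0-C_2$ be the function $\xi\cdot(s-s_0)$ truncated at $\pm\varepsilon$, with $\varepsilon$ small. Then $v_0\in U_{ad}$.

For $f=-t<0$ on $(0,\beta)\times Q$, the state is the Dirichlet solution. Its pressure is proportional to $t$, and by Hopf's lemma it is positive and continuous near $s_0$. Choose $t$ so that $\lambda(s_0)=\lambda_0$. Then $\hat F_g(v_0)<F_g(v_0)$.

Since $\hat F_g$ is bounded and lower semicontinuous, there is a continuous function $\varpi$ with $\varpi(0)=0$ and
$$\hat F_g(v)+\varpi(\|v-v_0\|_\infty)>\hat F_g(v_0)\qquad\text{for }v\ne v_0.$$
For $\Psi(v)=\varpi(\|v-v_0\|_\infty)$, the infimum of $(P)$ is $\hat F_g(v_0)$, and it is not attained. $\square$

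## 4. Explicit conditions for existence

### 4.1. Plane domains

Let $\theta_0=\arctan L$ and $S=\{\sigma+i\theta\mid|\theta|<\theta_0\}\subset\mathbb C$. We use the following disc formula [13, 3].

**(C)** If $G$ is continuous on $S$, its largest subharmonic minorant $G^*$ is given by
$$G^*(z)=\inf_h\frac1{2\pi}\int_0^{2\pi}G(h(e^{it}))\,dt.$$
The infimum is over functions $h$ which are holomorphic near the closed unit disc, take values in $S$, and satisfy $h(0)=z$.

**Theorem 4.1** *Let $n=2$, $g\in\mathcal G$ and $G_x(\sigma+i\theta)=e^{-\sigma}\cos\theta\;g(x,\tan\theta,e^\sigma)$. Then*
$$\hat g(x,\tan\theta,e^\sigma)=\frac{e^\sigma}{\cos\theta}\,G_x^*(\sigma+i\theta),\qquad|\theta|<\theta_0.\tag{4.1}$$
*Hence $\hat g=g$ if and only if every $G_x$ is subharmonic in $S$. For $g=j(x,\lambda)\langle\xi\rangle$ this means that $\sigma\mapsto e^{-\sigma}j(x,e^\sigma)$ is convex.*

*Proof.* Let $\xi=\tan\theta$, and use the complex coordinate $Z=X_2-iX_1$. Then $\ell_\xi=\operatorname{Im}(e^{i\theta}Z)$.

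Let $w$ be a smooth admissible cell, and let $U$ be holomorphic in $D(w)$ with $\operatorname{Im}U=u_w$. On the boundary,
$$U'=\kappa_we^{i\arctan w'},$$
and $\kappa_w>0$ by Hopf's lemma. By the maximum principle $\operatorname{Re}U'=-\partial_1u_w$ is bounded below by a positive constant. Each level line of $u_w$ is therefore a graph along which $\operatorname{Re}U$ increases strictly. By (2.5) the increase per period is $\langle\xi\rangle$. Thus $U$ maps $D(w)$ conformally onto the upper half-plane.

The periodic function $\log U'$ is a holomorphic function $h$ of $\zeta=\exp(2\pi iU/\langle\xi\rangle)$. It extends continuously to the closed unit disc, with $h(0)=i\theta$ and $|\operatorname{Im}h|\le\theta_0$. Normalized arc length on the circle corresponds to $\omega_w$. Hence
$$g_w(x,e^\sigma)=\frac{e^\sigma}{\cos\theta}\cdot\frac1{2\pi}\int_0^{2\pi}G_x\big(\sigma+h(e^{it})\big)\,dt.\tag{4.2}$$
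The dilates $\sigma+h(\rho\zeta)$, $\rho<1$, are admitted in (C) and converge uniformly as $\rho\to1$. This proves the inequality $\ge$ in (4.1).

Conversely, let $\sigma+h$ be admitted in (C), with $h(0)=i\theta$. For $\operatorname{Im}z\ge0$ put
$$\Phi(z)=\int_0^z\exp\big(-h(e^{2\pi i\tau/\langle\xi\rangle})\big)\,d\tau.$$
Since $|\arg\Phi'|<\theta_0<\pi/2$, the map $\Phi$ is injective. The function $\Phi(z)-e^{-i\theta}z$ is bounded and has period $\langle\xi\rangle$. So $\Phi$ maps the real line onto the graph of a smooth admissible cell $w$ of mean slope $\xi$, and the half-plane onto $D(w)$. By uniqueness $u_w=\operatorname{Im}\Phi^{-1}$. Thus (4.2) holds for this $h$, and (4.1) follows.

In the criterion, the cases $\lambda=0$ and $|\xi|=L$ are covered by Lemma 2.6. $\square$

**Remark 4.1** For smooth $j$ the condition reads $\lambda^2j''-\lambda j'+j\ge0$. It does not involve $L$. It holds for the concave function $\sqrt\lambda$, while the criterion fails for the convex function $|\lambda-1|$.

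### 4.2. The critical exponent

For $g=\lambda^p\langle\xi\rangle$ we have $g_w=g\int\kappa_w^{p-1}d\omega_w$. Let $p_*=p_*(n,L)$ be the infimum of all $p>1$ such that
$$\int_Q\kappa_w^{p-1}\,d\omega_w\ge1\qquad\text{for all smooth admissible cells }w.\tag{4.3}$$
By Hölder's inequality and continuity in $p$, an exponent $p>1$ satisfies (4.3) if and only if $p\ge p_*$.

**Theorem 4.2** *If $n=2$, then $p_*=1$. There is an absolute constant $c>0$ such that for $n\ge3$*
$$1+c\min\{1,L\}\le p_*\le1+\min\Big\{2L,\frac{n-2}{n-1}\Big\}.$$

*Proof. Upper bounds.* Let $w$ be a smooth admissible cell, $u=u_w$ and $0<q\le1$. Apply the maximum principle to the directional derivatives of $u$. It shows that $\nabla u\ne0$ and that $\nu=-\nabla u/|\nabla u|$ satisfies $\nu_1\ge\cos\theta_0$ throughout $D(w)$. The level sets $\Sigma_t=\{u=t\}$ are therefore smooth graphs, and they are compact modulo the periods.

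Let $A=\nabla_\Sigma\nu$, $H=\operatorname{tr}A$ and $\sigma=\log|\nabla u|$. Since $u$ is harmonic,
$$\partial_\nu\sigma=-H,\qquad|\nabla^2u|^2=|\nabla u|^2\big(|A|^2+2|\nabla_\Sigma\sigma|^2+H^2\big).$$
Hence $\Delta\sigma=|\nabla^2u|^2/|\nabla u|^2-2|\nabla\sigma|^2=|A|^2-H^2$. Let $d\mu=u|\nabla u|^qdX$ on one period of $D(w)$. Green's formula for $u$ and $e^{q\sigma}$ gives
$$\langle\xi\rangle\Big(\int\kappa_w^q\,d\omega_w-1\Big)=\int u\,\Delta e^{q\sigma}dX=q\,(qI_1-I_2),\tag{4.4}$$
where
$$I_1=\int(H^2+|\nabla_\Sigma\sigma|^2)\,d\mu,\qquad I_2=\int(H^2-|A|^2)\,d\mu.$$
From $|A|^2\ge H^2/d$ we get $I_2\le\frac{n-2}{n-1}I_1$. This proves $p_*\le1+\frac{n-2}{n-1}$, including the case $n=2$.

It remains to show that $I_2\le2LI_1$. We may assume $I_2>0$, so that $\|A\|\le\|H\|$ in $L^2(\mu)$. Let $e^\top=e_1-\nu_1\nu$. By the Codazzi equations the tensor $H\,\mathrm{Id}-A$ is divergence free, and $\nabla_\Sigma e^\top=-\nu_1A$. This gives Minkowski's identity
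$$\operatorname{div}_\Sigma\big((H\,\mathrm{Id}-A)e^\top\big)=-\nu_1(H^2-|A|^2).$$
Multiply by $t|\nabla u|^{q-1}$, integrate by parts on $\Sigma_t$, and integrate in $t$. By the coarea formula,
$$\int\nu_1(H^2-|A|^2)\,d\mu=(q-1)\int\nabla_\Sigma\sigma\cdot(H\,\mathrm{Id}-A)e^\top d\mu\le2\sin\theta_0\,\|H\|\,\|\nabla_\Sigma\sigma\|\le I_1\sin\theta_0.$$
Therefore $I_2\le(1-\cos\theta_0+\sin\theta_0)I_1\le2LI_1$.

*Lower bound.* It suffices to treat $n=3$, since dummy variables can be added. Put $z=-X_1$ and
$$k_1=2\pi(1,0),\quad k_2=2\pi(0,1),\quad k_3=-k_1-k_2,\qquad\phi=\sum_{i=1}^3e^{-|k_i|z}\cos(k_i\cdot X').$$
For small $\varepsilon>0$, the zero set of $z+\varepsilon\phi$ in $\{|z|<1\}$ is the graph of a smooth cell $w$ with mean slope $0$ and $|\nabla w|\le C\varepsilon$. We have $u_w=z+\varepsilon\phi$.

Write $\kappa_w=1+a$ and $\langle\nabla w\rangle=1+b$. Then
$$a=-\varepsilon\sum_i|k_i|\cos(k_i\cdot X')+O(\varepsilon^2),\qquad b=\frac{\varepsilon^2}2\Big|\sum_ik_i\sin(k_i\cdot X')\Big|^2+O(\varepsilon^3).$$
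By (2.5), $\int_Q(a+a^2/2)=0$. Since $(1+a)\log(1+a)=a+a^2/2-a^3/6+O(a^4)$, we obtain
$$\int\log\kappa_w\,d\omega_w=\int_Q\Big(ab-\frac{a^3}6\Big)+O(\varepsilon^4).$$
At order $\varepsilon^3$ only products containing all three frequencies contribute. A product of three such cosines has mean $1/4$. A product of two sines and one cosine has mean $-1/4$. Thus
$$\int_Qab=-\tfrac12(2\pi\varepsilon)^3+O(\varepsilon^4),\qquad\int_Qa^3=-\tfrac{3\sqrt2}2(2\pi\varepsilon)^3+O(\varepsilon^4),$$
and
$$\int\log\kappa_w\,d\omega_w=-2\pi^3(2-\sqrt2)\,\varepsilon^3+O(\varepsilon^4).$$
For $0<q\le1$ we have $\kappa_w^q\le1+q\log\kappa_w+Cq^2\varepsilon^2$. Hence (4.3) fails for $p=1+q$ whenever $q<c_1\varepsilon$, with an absolute constant $c_1>0$. Take for $\varepsilon$ a small fixed multiple of $\min\{1,L\}$. $\square$

### 4.3. Norms of the pressure and tracking

Let $\bar\lambda$ be a positive continuous function on $P$. For $1\le p\le\infty$ put
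$$J_p(v)=\|\lambda(v)\|_{L^p(\Gamma(v))},\qquad T_p(v)=\|\lambda(v)-\bar\lambda\|_{L^p(\Gamma(v))}.$$
For $p>2$ the value $+\infty$ is allowed. If $f$ is bounded, both costs are finite at $v\equiv C_2$, by the bound $\lambda\le b$ in the proof of Lemma 2.2.

**Theorem 4.3** *Let $n\ge2$ and $1\le p\le\infty$.*

(i) *$J_p$ is lower semicontinuous for every load if and only if $p=1$ or $p\ge p_*$.*

(ii) *$T_p$ is lower semicontinuous for every load if $p\ge4/(4-p_*)$. If $\bar\lambda$ is constant and $p<4/3$, it fails to be so for some load.*

*In each lower semicontinuous case an optimal design exists. In particular, $J_p$ and $T_p$ attain their minima on $U_{ad}$ for all $2\le p\le\infty$, in every dimension.*

*Proof.* The functional $J_1$ is continuous by Lemma 2.3. For $1<p<p_*$, the failure of semicontinuity follows from Theorem 3.3 and the definition of $p_*$.

Let $0<q\le1$ and $1+q\ge p_*$. By Jensen's inequality, (2.5) and (4.3), the integrands
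$$\big(a(x)+b(x)\lambda+c(x)\lambda^{1+q}\big)\langle\xi\rangle,\qquad a,c\ge0,\tag{4.5}$$
with continuous coefficients satisfy $\hat g=g$. This property is preserved by finite maxima. By monotone convergence, a countable supremum of integrands (4.5) defines a lower semicontinuous functional.

For $1<p<\infty$ with $p\ge p_*$, take $1+q=\min\{p,2\}$. The function $\lambda^{p-1}$ is convex and increasing in $\lambda^q$. So $\lambda^p\langle\xi\rangle$ is such a supremum, which proves (i) for finite $p$.

Now let $j(t)=|t-1|^p$. For $t\ne1$,
$$t^2j''-(1+q)(tj'-j)=|t-1|^{p-2}\big[(p-1)(p-1-q)t^2-(1+q)(2-p)t+1+q\big].\tag{4.6}$$
Suppose that $p\ge4/(4-p_*)$ and $4/3<p<\infty$. Take $1+q=\min\{2,4-4/p\}$, so that $q>0$ and $1+q\ge p_*$. For $p\ge2$ all coefficients in the bracket are nonnegative. For $p<2$ the bracket equals
$$\frac{p-1}p\big((2-p)t-2\big)^2.$$
Hence $(tj'-j)t^{-1-q}$ is nondecreasing, which means that $j(t)/t$ is a convex function of $t^q$.

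At a point $t_0\ge1$ the slope of this function is nonnegative. So $j$ is touched from below at $t_0$ by a function $bt+ct^{1+q}$ with $c\ge0$. At a point $t_0<1$, the convex function $j$ is touched from below by its tangent $a+bt$, and $a\ge0$. Using rational $t_0$ and substituting $t=\lambda/\bar\lambda(x)$, we represent $|\lambda-\bar\lambda|^p\langle\xi\rangle$ as a countable supremum of integrands (4.5).

For $q=0$ the left-hand side of (4.6) is the expression in Remark 4.1. It is nonnegative for $p=4/3$, so Theorem 4.1 settles this endpoint for $n=2$. For $1\le p<4/3$ it is negative at some $t>1$. By Theorem 4.1 some planar cell then lowers the cost. Adding dummy variables and applying Theorem 3.3, we obtain the failure of semicontinuity in every dimension.

Finally, $\Gamma(v)$ has area at most $\langle L\rangle$. Therefore $J_\infty=\sup_{2\le p<\infty}\langle L\rangle^{-1/p}J_p$, and likewise for $T_\infty$. Both are suprema of lower semicontinuous functionals. $\square$

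## 5. Necessary optimality condition and discretization

### 5.1. Activity of the slope constraint

**Corollary 5.1** *Let $g\in\mathcal G$ and let $v$ solve $(P)$. Then $g=\hat g$ at $(x(s),\nabla v(s),\lambda(s))$ for a.e. $s$. In particular, if $n=2$ and $F_g=T_1$, then $|v'|=L$ a.e. on $\{\lambda>\bar\lambda\}$.*

*Proof.* By Theorem 3.3, $F_g(v)\le\hat F_g(v)$, while $\hat g\le g$. This gives the first assertion. For $T_1$ we have $G_x=1-\bar\lambda(x)e^{-\sigma}$ where $e^\sigma>\bar\lambda(x)$. This function is strictly superharmonic, so $G_x^*<G_x$ there. By (4.1), $\hat g<g$ at such points unless $|\xi|=L$. $\square$

### 5.2. Discretization of the design

Let $U_{ad}^h$ consist of the designs which are piecewise linear on a regular triangulation of $Q$ of size $h$. The state is not discretized.

**Corollary 5.2** *Let $g\in\mathcal G$. Then $F_g+\Psi$ has a minimizer $v_h$ on $U_{ad}^h$. As $h\to0$ the minima tend to the minimum of $(\hat P)$, and every cluster point $v$ of $\{v_h\}$ solves $(\hat P)$. If $F_g=T_2^2$, then along the corresponding subsequence $v_h\to v$ in $H^1(Q)$ and $\lambda(v_h)\to\lambda(v)$ in $L^2(Q)$.*

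*Proof.* By Theorem 3.2, $F_g$ is continuous on the compact set $U_{ad}^h$. By Step 4 of its proof, every design is a $W^{1,1}$ limit of elements of $U_{ad}^h$. So the discrete minima tend to the infimum of $(P)$. The assertion on cluster points follows from (3.3).

For $F_g=T_2^2$ we have $\hat F_g=F_g$, and hence $F_g(v_h)\to F_g(v)$. This cost is the sum of the three lower semicontinuous terms
$$\int_\Gamma\lambda^2dS,\qquad-2\int_\Gamma\bar\lambda\lambda\,dS,\qquad\int_\Gamma\bar\lambda^2dS.$$
Each of them therefore converges. Convergence of the last term, together with uniform convexity of $\langle\xi\rangle$ on $\{|\xi|\le L\}$, gives $\nabla v_h\to\nabla v$ in $L^2$. The pressures then converge by Theorem 3.2. $\square$

For the scalar problem, then, the usual Lipschitz class suffices for minimizing the peak pressure and for least squares design of the pressure. We have not determined the exact value of $p_*$ or the exact tracking threshold for $n\ge3$. Our nonexistence results use a nonzero term $\Psi$, and we make no claim about the system of elasticity.

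## References

[1] V. Agostiniani, L. Mazzieri: "Monotonicity formulas in potential theory", Calc. Var. PDE 59 (2020), Art. 6.

[2] D. Begis, R. Glowinski: "Application de la méthode des éléments finis à l'approximation d'un problème de domaine optimal", Appl. Math. Optim. 2 (1975), 130–169.

[3] S. Bu, W. Schachermayer: "Approximation of Jensen measures by image measures under holomorphic functions and applications", Trans. Amer. Math. Soc. 331 (1992), 585–608.

[4] D. Chenais: "On the existence of a solution in a domain identification problem", J. Math. Anal. Appl. 52 (1975), 189–219.

[5] B. Dahlberg: "On the Poisson integral for Lipschitz and $C^1$-domains", Studia Math. 66 (1979), 13–24.

[6] J. Dalphin: "Existence of optimal shapes under a uniform ball condition for geometric functionals involving boundary value problems", ESAIM Control Optim. Calc. Var. 26 (2020).

[7] I. Fonseca, S. Müller: "Quasi-convex integrands and lower semicontinuity in $L^1$", SIAM J. Math. Anal. 23 (1992), 1081–1098.

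[8] J. Haslinger, P. Neittaanmäki: *Finite Element Approximation for Optimal Shape, Material and Topology Design*, Wiley, 1996.

[9] I. Hlaváček, J. Nečas: "Optimization of the domain in elliptic unilateral boundary value problems by finite element method", RAIRO Anal. Numér. 16 (1982), 351–373.

[10] D. Jerison, C. Kenig: "The Neumann problem on Lipschitz domains", Bull. Amer. Math. Soc. 4 (1981), 203–207.

[11] J. Lewis, G. Verchota, A. Vogel: "Wolff snowflakes", Pacific J. Math. 218 (2005), 139–166.

[12] P. Neittaanmäki, J. Sokolowski, J.P. Zolesio: "Optimization of the domain in elliptic variational inequalities", Appl. Math. Optim. 18 (1988), 85–98.

[13] E. Poletsky: "Plurisubharmonic functions as solutions of variational problems", Proc. Sympos. Pure Math. 52, Part 1 (1991), 163–171.

[14] Y. Privat, R. Robin, M. Sigalotti: "Existence of surfaces optimizing geometric and PDE shape functionals under reach constraint", arXiv:2206.04357.

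[15] E. Stein, G. Weiss: "On the theory of harmonic functions of several variables I", Acta Math. 103 (1960), 25–62.

[16] G. Verchota: "Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains", J. Funct. Anal. 59 (1984), 572–611.

[17] T. Wolff: "Counterexamples with harmonic gradients in $\mathbb R^3$", in *Essays on Fourier Analysis in Honor of Elias M. Stein*, Princeton Univ. Press, 1995, 321–384.
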